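\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Exact Order of the Smoothing Error for Semi-Linear Elliptic Optimal Control Problems with $L^1$-Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence order of the smoothed optimality systems that Ciaramella, Kartmann and M\"uller introduced for sparse optimal control of semi-linear elliptic equations. Their $H^1$-estimate of order $\sqrt\eps$ requires a uniformly invertible Jacobian or a large $L^2$-weight.
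First, we show that for all weights and almost every desired state, the smoothed and the non-smooth system have the same finite number of solutions for small $\eps$. At every stationary point with nonzero control, the $H^1$-error has the exact order $\eps\log(1/\eps)$, and we identify its leading term. This needs locally H\"older continuous coefficients, but no second-order condition and no assumption on the switching set. For bounded coefficients, we obtain the same order in $L^2$ and at least the order $\eps^{11/12}$ in $H^1$.
Second, we prove that no choice of data gives a better order, and we derive two-sided estimates for every desired state under the no-gap second-order condition.
Third, we construct a problem with a unique stationary point for which even the order $\sqrt\eps$ fails.
\end{abstract}

\section{Introduction}
We study the error caused by smoothing the optimality system of the problem
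\begin{equation}\label{eq:P}
\begin{aligned}
&\text{minimize } \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2+\mu\|u\|_{L^1}
\quad\text{over }(y,u)\in H^1_0(\Omega)\times L^2(\Omega)\\
&\text{subject to } Ay+\varphi(y)=f+u,
\end{aligned}
\end{equation}
with an elliptic operator $A$, a monotone function $\varphi$ and weights $\nu,\mu>0$. The $L^1$-term produces sparse controls. We refer to Stadler \cite{Sta} for linear equations and to Casas, Herzog and Wachsmuth \cite{CHW} for first- and second-order conditions in the semi-linear case. For $\eps\ge0$, let
\[
P_\eps(s)=\tfrac12\Big(\sqrt{(s+1)^2+\eps}-\sqrt{(s-1)^2+\eps}\Big),\qquad
U_\eps(s)=-\tfrac1\nu\big(s+\mu P_\eps(-s/\mu)\big),
\]
and consider the following system for $x=(y,p)$:
\begin{equation}\label{eq:OS}
F(x,\eps):=\begin{bmatrix}Ay+\varphi(y)-f-U_\eps(p)\\ Ap+\varphi'(y)p-y+y_d\end{bmatrix}=0 .
\end{equation}
Since $P_0$ is the projection onto $[-1,1]$, the case $\eps=0$ is the optimality system of \eqref{eq:P}, with control $u=U_0(p)$.

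The systems with $\eps>0$ were proposed by Ciaramella, Kartmann and M\"uller \cite{CKM} as the basis of a continuation method. They prove that weak accumulation points of smoothed solutions solve the non-smooth system, and they ask whether the order $\sqrt\eps$ of $\|P_\eps-P_0\|_\infty$ is inherited by the solutions. They obtain the estimate $\|x(\eps)-\bar x\|_{H^1}=O(\sqrt\eps)$ if the Jacobian $\partial_xF$ has a uniformly bounded inverse along the path \cite[Theorem~4]{CKM}, and they verify this hypothesis for global minimizers when $\nu$ is large \cite[Corollary~1]{CKM}. Their computations, however, use values of $\nu$ as small as $10^{-8}$.

Near each of its two kinks, $U_\eps$ behaves like the control law of a logarithmic barrier method (see, e.g., \cite{WGS}), and the closest other results concern such methods. Bonnans and Silva \cite{BS} derive expansions and error bounds for semi-linear elliptic problems with a sign constraint on the control. They assume second-order conditions at a local minimizer, and their improvements on the order $\sqrt\eps$ rest on an additional assumption on the switching set. The order $\eps|\log\eps|$ was found by Alvarez, Bolte, Bonnans and Silva \cite{ABBS} for linear-quadratic control of ordinary differential equations, under strict complementarity assumptions.

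Our main result, Theorem~\ref{thm:main}, makes no assumption on the solutions. Let $\nu,\mu>0$ be arbitrary and let the leading coefficients of $A$ be locally H\"older continuous. For almost every $y_d\in L^2(\Omega)$, the solutions to \eqref{eq:OS} with small $\eps$ form finitely many branches, one for each stationary point $\bar x$, whether it is a minimizer or not. If the control at $\bar x$ is nonzero, then
\begin{equation}\label{eq:intro}
x(\eps)=\bar x+\eps\log(1/\eps)\,\big(\xi+o(1)\big)\quad\text{in }H^1_0(\Omega)^2,\qquad \xi\ne0 .
\end{equation}
Here $\xi$ solves the linearized system with a measure on the switching set $\{|\bar p|=\mu\}$ as its source. With the bounded measurable coefficients of \cite{CKM}, we obtain the exact order $\eps\log(1/\eps)$ in $L^2$ and the order $\eps^{11/12}$ in $H^1$. We do not claim that the latter is sharp.

Three further results concern all desired states. The order in \eqref{eq:intro} can never be improved (Theorem~\ref{thm:lower}). The no-gap second-order condition suffices for the order $\sqrt\eps$, which is then attained exactly if the switching set has positive measure (Theorem~\ref{thm:ssc}). Without any hypothesis, the question of \cite{CKM} has a negative answer (Theorem~\ref{thm:example}).

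The main difficulty in \eqref{eq:intro} is that $\bar p$ need not be $C^1$ for $y_d\in L^2(\Omega)$, so the switching set cannot be treated as a regular level surface. We show that it nevertheless carries a limit measure in $H^{-1}(\Omega)$. To do so, we adapt the energy method of the Marstrand--Mattila slicing theorems \cite[Chapter~10]{Mat} to a transversal family in the spirit of \cite{PS}; see \cite{ABK} for a related use on level sets of prevalent functions. The passage to generic data is a Lipschitz version of the Sard--Smale argument \cite{Sma,ST}, and our notion of ``almost every'' is modelled on the probes of \cite{HSY}.

Section~\ref{sec:prelim} contains the assumptions and the elliptic estimates that we need. In Section~\ref{sec:smooth}, we analyze the smoothing residual and the solution sets, and then prove the convergence results. Section~\ref{sec:newton} transfers the expansion to Newton's method with continuation, and Section~\ref{sec:concl} concludes.

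\section{Notation, assumptions and preliminary results}\label{sec:prelim}
We write $\|\cdot\|_q$ for the $L^q(\Omega)$-norm, $(\cdot,\cdot)$ for the $L^2$-product and $|\cdot|$ for the Lebesgue measure. Points of $\Omega$ are denoted by $\omega$. The space $H^1_0(\Omega)$ carries the full $H^1$-norm. For compact $K\subset\Omega$, the norm $\|w\|_{\Lip(K)}$ is the sum of $\max_K|w|$ and the Lipschitz constant of $w$ on $K$. The positive constants $c,C$ do not depend on $\eps$, and $a\asymp b$ means $cb\le a\le Cb$. We abbreviate
\[
\ell_\eps:=\eps\log(1/\eps).
\]
The first assumption is that of \cite{CKM} and is in force throughout. The second is used only where it is mentioned.

\begin{assumption}\label{as:1}
The set $\Omega\subset\R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $f,y_d\in L^2(\Omega)$ and $\nu,\mu>0$. The operator $A\colon H^1_0(\Omega)\to H^{-1}(\Omega)$ is given by $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$, where $a_{ij}=a_{ji}\in L^\infty(\Omega)$ are uniformly elliptic and $0\le a_0\in L^\infty(\Omega)$. The function $\varphi\in C^2(\R)$ is nondecreasing, and $\varphi''$ is locally Lipschitz.
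\end{assumption}

\begin{assumption}\label{as:2}
The coefficients $a_{ij}$ are locally H\"older continuous in $\Omega$.
\end{assumption}

Let $D=\{w\in H^1_0(\Omega):Aw\in L^2(\Omega)\}$, with the Hilbert norm $\|Aw\|_2$, and set
\[
H=L^2(\Omega)^2,\qquad V=H^1_0(\Omega)^2,\qquad X=D^2 .
\]

\begin{lemma}[Linear estimates]\label{lem:lin}\leavevmode
\begin{enumerate}
\item For $0\le a\in L^\infty(\Omega)$ and $g\in L^2(\Omega)$, the function $w=(A+a)^{-1}g$ satisfies $\|w\|_{H^1}+\|w\|_\infty\le C\|g\|_2$ and $\|w\|_2\le C\|g\|_1$, with $C$ independent of $a$.
\item The space $D$ embeds continuously into $C^{0,\alpha}(\overline\Omega)$ for some $\alpha>0$, and its elements vanish on $\partial\Omega$. Moreover, $A^{-1}1>0$ in $\Omega$.
\item Let Assumption~\ref{as:2} hold and let $K\subset\Omega$ be compact. Then $\|A^{-1}g\|_{\Lip(K)}\le C_K\|g\|_4$, and every affine function lies in the $\Lip(K)$-closure of $A^{-1}L^4(\Omega)$.
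\end{enumerate}
\end{lemma}
\begin{proof}
The first bound in Point 1 is Stampacchia's estimate (see \cite[Lemma~2]{CKM}), and the second follows by duality. Point 2 follows from \cite[Theorems~8.29 and 8.19]{GT}.

For Point 3, the interior Schauder estimate and the maximum estimate \cite[Theorems~8.32 and 8.16, Corollary~8.36]{GT} give
\[
\|A^{-1}\operatorname{div}\mathbf g\|_{\Lip(K)}\le C\|\mathbf g\|_{C^{0,\beta}(\overline\Omega)}
\]
for every sufficiently small $\beta>0$. A function $g\in L^4(\Omega)$ is the divergence of the gradient of its Newtonian potential, and this gradient lies in $W^{1,4}\subset C^{0,1/4}$. This proves the bound. Next, let $\phi\in C_c^\infty(\Omega)$ agree with a given affine function on $K$. Then $A\phi=\operatorname{div}\mathbf g+a_0\phi$ with a compactly supported H\"older field $\mathbf g$. Its mollifications $\mathbf g_j$ converge to $\mathbf g$ in $C^{0,\beta}$ for small $\beta$, so $A^{-1}(\operatorname{div}\mathbf g_j+a_0\phi)\to\phi$ in $\Lip(K)$.
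\end{proof}

For $\eps\ge0$, let $\Sol_\eps$ be the set of all solutions to \eqref{eq:OS} in $(H^1_0(\Omega)\cap L^\infty(\Omega))^2$. The equations show that $\Sol_\eps\subset X$. For $\bar x=(\bar y,\bar p)\in\Sol_0$, we write $\bar u=U_0(\bar p)$ and $B=\{|\bar p|=\mu\}$. The next lemma is known; see \cite[Lemmas~1 and 3, Theorems~1 and 2]{CKM} and \cite[Chapter~4]{Tro}.

\begin{lemma}[The solution operator and solvability]\label{lem:S}
The solution operator $S\colon L^2(\Omega)\to H^1_0(\Omega)\cap L^\infty(\Omega)$ of the state equation is Lipschitz continuous and Fr\'echet differentiable, with $S'(u)=(A+\varphi'(S(u)))^{-1}$. Problem \eqref{eq:P} has a global minimizer, whose state and adjoint state form an element of $\Sol_0$. Moreover, $\Sol_\eps\neq\emptyset$ for all $\eps>0$.
\end{lemma}

\section{Smoothed optimality systems}\label{sec:smooth}

\subsection{The residual of the smoothed projection}
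We have $U_0(s)=-\nu^{-1}\sign(s)(|s|-\mu)^+$, and we set $U_0'(s):=-\nu^{-1}\one_{\{|s|>\mu\}}$. Differentiation shows that $-1/\nu\le U_\eps'\le0$, and that $U_\eps'(s')\to U_0'(s)$ as $(s',\eps)\to(s,0)$ if $|s|\ne\mu$. With $\delta=\mu\sqrt\eps$ and $k_\delta(s)=\sqrt{s^2+\delta^2}-|s|$, the residual is
\[
r_\eps(s):=U_\eps(s)-U_0(s)=\tfrac1{2\nu}\big(k_\delta(s+\mu)-k_\delta(s-\mu)\big).
\]
The function $k_\delta$ decreases in $|s|$, and $0\le k_\delta(s)\le\min\{\delta,\delta^2/(2|s|)\}$. Hence $r_\eps=O(\eps)$ uniformly away from $\pm\mu$, and
\begin{equation}\label{eq:r}
|r_\eps(s)|\le C\sqrt\eps,\qquad s\,r_\eps(s)\le0,\qquad 2\nu|r_\eps(s)|\ge k_\delta(|s|-\mu)-C\eps .
\end{equation}
For $s>0$, put $w_\delta(s)=-k_\delta'(s)=1-s/\sqrt{s^2+\delta^2}$, so that $0\le w_\delta(s)\le\min\{1,\delta^2/s^2\}$. For fixed $s_0>0$, we have, uniformly in $a\in\R$,
\begin{equation}\label{eq:cake}
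k_\delta(a)=\int_0^{s_0}w_\delta(s)\one_{\{|a|\le s\}}\,ds+O(\eps),\qquad
\int_0^{s_0}2s\,w_\delta(s)\,ds=\frac{\mu^2}2\ell_\eps+O(\eps).
\end{equation}
Indeed, the first remainder equals $k_\delta(\max\{|a|,s_0\})$, and the second integral equals $\delta^2\operatorname{arsinh}(s_0/\delta)-s_0k_\delta(s_0)$.

For $p\in D$, the size of $r_\eps(p)$ is thus governed by the layers $\chi_s^\pm=\one_{\{|p\mp\mu|\le s\}}$. We consider two conditions as $s\searrow0$:
\begin{align}
&\|\chi^\pm_s\|_1=O(s),\tag{L1}\label{L1}\\
&\text{the limits }\sigma^\pm=\lim_{s\searrow0}\chi_s^\pm/(2s)\text{ exist in the norm of }H^{-1}(\Omega).\tag{L2}\label{L2}
\end{align}
If $p$ is smooth with regular values $\pm\mu$, then $\sigma^\pm$ is the surface measure on $\{p=\pm\mu\}$ divided by $|\nabla p|$.

\begin{lemma}[Upper bounds for the residual]\label{lem:up}
Let $p\in D$. Under \eqref{L1}, we have $\|r_\eps(p)\|_1=O(\ell_\eps)$ and $\|r_\eps(p)\|_q=O(\eps^{(q+1)/(2q)})$ for $1<q<\infty$. Under \eqref{L2},
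\[
r_\eps(p)/\ell_\eps\to\tfrac{\mu^2}{4\nu}(\sigma^--\sigma^+)\quad\text{in }H^{-1}(\Omega).
\]
\end{lemma}
\begin{proof}
Under \eqref{L1}, Minkowski's inequality and \eqref{eq:cake} give $\|k_\delta(p\mp\mu)\|_q\le C\int_0^{s_0}w_\delta(s)s^{1/q}ds+C\eps$. The integral is $O(\ell_\eps)$ for $q=1$ and $O(\delta^{1+1/q})$ for $q>1$.

Under \eqref{L2}, let $\eta>0$ and choose $s_0$ such that $\|\chi_s^\pm-2s\sigma^\pm\|_{H^{-1}}\le2s\eta$ for $s\le s_0$. Then \eqref{eq:cake} gives
\[
\limsup_{\eps\to0}\big\|k_\delta(p\mp\mu)/\ell_\eps-\tfrac{\mu^2}2\sigma^\pm\big\|_{H^{-1}}\le\tfrac{\mu^2}2\eta ,
\]
and $\eta$ is arbitrary.
\end{proof}

The opposite inequality needs no structural condition. Its proof is a variant of De Giorgi's isoperimetric argument.

\begin{lemma}[Lower bound for the residual]\label{lem:low}
Given $\beta,s_0>0$, there are $c,\eps_*>0$ such that every $p\in D$ with $\|p\|_D\le\beta$ and $|\{|p|>\mu+s_0\}|\ge1/\beta$ satisfies
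\[
|\{\mu<|p|\le\mu+s\}|\ge cs\quad(0<s\le s_0),\qquad
\int_{\{|p|>\mu\}}|r_\eps(p)|\ge c\,\ell_\eps\quad(0<\eps\le\eps_*).
\]
\end{lemma}
\begin{proof}
Let $m(s)$ be the measure on the left, and let $v=\sign(p)\min\{(|p|-\mu)^+,s\}\in H^1_0(\Omega)$. Since $a_0pv\ge0$, we have $c\|\nabla v\|_2^2\le(Ap,v)\le Cs$. Poincar\'e's inequality in $W^{1,1}_0(\Omega)$ gives
\[
s/\beta\le\|v\|_1\le C\|\nabla v\|_1\le Cm(s)^{1/2}\|\nabla v\|_2\le C\big(s\,m(s)\big)^{1/2}.
\]
This is the first claim. By \eqref{eq:r} and \eqref{eq:cake}, the integral in the second claim is at least $c\int_0^{s_0}w_\delta(s)m(s)\,ds-C\eps\ge c\,\ell_\eps-C\eps$.
\end{proof}

\subsection{Solutions to the smoothed optimality systems}
Boundedness of the smoothed solutions is shown in \cite[Lemma~9]{CKM} for global minimizers. It holds for all solutions.

\begin{lemma}[Compactness of the solution sets]\label{lem:comp}
For $R>0$, there is $C_R$ such that $\|x\|_X\le C_R$ whenever $x\in\Sol_\eps$, $\eps\ge0$ and $\|y_d\|_2\le R$. If $y_d$ is fixed, $0\le\eps_k\to0$ and $x_k\in\Sol_{\eps_k}$, then a subsequence converges in $X$ to an element of $\Sol_0$.
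\end{lemma}
\begin{proof}
Test the two equations with $\nu y$ and $p$, respectively, and add them. The terms $(y,p)$ cancel, and the monotonicity of $\varphi$ leaves
\begin{equation}\label{eq:energy}
\nu\langle Ay,y\rangle+\langle Ap,p\rangle\le\nu(f-\varphi(0),y)-\mu\big(P_\eps(-p/\mu),y\big)-(y_d,p).
\end{equation}
Since $|P_\eps|\le1$, this bounds $x$ in $V$. Lemmas~\ref{lem:lin} and \ref{lem:S} then bound $x$ in $L^\infty$, and the equations bound it in $X$. By the Arzel\`a--Ascoli theorem, a subsequence of $(x_k)$ converges uniformly. By \eqref{eq:OS} and \eqref{eq:r}, it converges in $X$, and its limit lies in $\Sol_0$.
\end{proof}

Let $\mathbb A=\operatorname{diag}(A,A)$, and define the multiplication operators
\[
N_\eps(x)=\begin{bmatrix}\varphi'(y)&-U_\eps'(p)\\ \varphi''(y)p-1&\varphi'(y)\end{bmatrix},\qquad
M_\eps(x,\tilde x)=\int_0^1N_\eps\big(\tilde x+t(x-\tilde x)\big)\,dt,
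\]
where the integral is taken pointwise. For all $\eps\ge0$ and $x,\tilde x\in X$,
\begin{equation}\label{eq:mean}
F(x,\eps)-F(\tilde x,\eps)=\big(\mathbb A+M_\eps(x,\tilde x)\big)(x-\tilde x).
\end{equation}
For $\bar x\in\Sol_0$ and $x\in\Sol_\eps$, this gives the error equation
\begin{equation}\label{eq:err}
\big(\mathbb A+M_\eps(x,\bar x)\big)(x-\bar x)=\mathbf r_\eps:=\begin{bmatrix}r_\eps(\bar p)\\0\end{bmatrix}.
\end{equation}
By Lemma~\ref{lem:comp}, the entries of $M_\eps(x,\bar x)$ are uniformly bounded, and the diagonal entries are nonnegative. Applying Lemma~\ref{lem:lin} to the second row, and then using both rows, we obtain
\begin{equation}\label{eq:boot}
\|p-\bar p\|_D\le C\|y-\bar y\|_2,\qquad \|x-\bar x\|_X\le C\big(\|y-\bar y\|_2+\sqrt\eps\big).
\end{equation}

We call $\bar x\in\Sol_0$ \emph{regular} if $|B|=0$ and $L:=\mathbb A+N_0(\bar x)$ is injective on $X$.

\begin{lemma}[The branch through a regular solution]\label{lem:branch}
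Let $\bar x$ be regular. Then $L$ is an isomorphism from $X$ to $H$ and from $V$ to $V'$. For every sufficiently small $\rho>0$, there is $\eps_*>0$ such that, for $0\le\eps\le\eps_*$, the set $\Sol_\eps$ has exactly one element $x(\eps)$ with $\|x(\eps)-\bar x\|_X\le\rho$. As $\eps\to0$, the error $e_\eps=x(\eps)-\bar x$ satisfies
\begin{gather*}
\|e_\eps\|_H\le C\|r_\eps(\bar p)\|_1,\qquad \|e_\eps\|_V\asymp\|r_\eps(\bar p)\|_{H^{-1}},\qquad \|e_\eps\|_X\le C\|r_\eps(\bar p)\|_2,\\
\|e_\eps-L^{-1}\mathbf r_\eps\|_V=o\big(\|r_\eps(\bar p)\|_{H^{-1}}\big).
\end{gather*}
\end{lemma}
\begin{proof}
Put $\bar N=N_0(\bar x)$ and let $Z\in\{H,V,X\}$. The operator $\mathbb A^{-1}\bar N$ is bounded from $H$ to $X$, and hence compact on $Z$. By the Fredholm alternative, $I+\mathbb A^{-1}\bar N$ is an isomorphism of $Z$. This proves the first claim.

A matrix function $M$ with entries in $L^2(\Omega)$ maps $H$, $V$ and $X$ boundedly into $L^1(\Omega)^2$, $V'$ and $H$, respectively, because $H^1_0\subset L^4$ and $D\subset L^\infty$. Thus Lemma~\ref{lem:lin} gives
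\begin{equation}\label{eq:mult}
\|L^{-1}M\|_{\mathcal L(Z)}\le C\|M\|_2 .
\end{equation}
Since $|B|=0$, dominated convergence yields
\begin{equation}\label{eq:Mconv}
\|M_\eps(x,\tilde x)-\bar N\|_2\to0\quad\text{as }x,\tilde x\to\bar x\text{ in }X\text{ and }\eps\to0 .
\end{equation}
By \eqref{eq:mean}, the map $x\mapsto x-L^{-1}F(x,\eps)$ is therefore a $\frac12$-contraction on a small closed ball around $\bar x$ in $X$. It moves $\bar x$ by at most $C\|r_\eps(\bar p)\|_2=O(\sqrt\eps)$. Banach's fixed-point theorem gives $x(\eps)$ and the estimate in $X$.

Finally, \eqref{eq:err} reads $e_\eps=L^{-1}\mathbf r_\eps+L^{-1}(\bar N-M_\eps(x(\eps),\bar x))e_\eps$. By \eqref{eq:mult} and \eqref{eq:Mconv}, the last term is $o(\|e_\eps\|_Z)$ in $Z$. The remaining estimates follow with $Z=H$ and $Z=V$.
\end{proof}

\subsection{Convergence analysis for arbitrary desired states}

\begin{theorem}[Lower bounds]\label{thm:lower}
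Let $\bar x\in\Sol_0$. For all small $\eps>0$ and all $(y,p)\in\Sol_\eps$,
\[
\|y-\bar y\|_2\ge c\,\ell_\eps\quad\text{if }\bar u\ne0,\qquad\qquad
\|y-\bar y\|_2\ge c\sqrt\eps\quad\text{if }|B|>0 .
\]
\end{theorem}
\begin{proof}
Test the first row of \eqref{eq:err} with $\bar p\in D$. The sign property in \eqref{eq:r}, the symmetry of $A$ and \eqref{eq:boot} give
\begin{equation}\label{eq:test}
\mu\int_{\{|\bar p|\ge\mu\}}|r_\eps(\bar p)|\le|(r_\eps(\bar p),\bar p)|\le C\|x-\bar x\|_H\le C\|y-\bar y\|_2 .
\end{equation}
If $\bar u\neq0$, then Lemma~\ref{lem:low} applies to $\bar p$. On $B$, we have $|r_\eps(\bar p)|\ge c\sqrt\eps$ by \eqref{eq:r}.
\end{proof}

For $v\in L^2(\Omega)$, let $z_v=(A+\varphi'(\bar y))^{-1}v$. In the absence of box constraints, the no-gap second-order condition of \cite{CHW} reads
\begin{equation}\label{eq:ssc}
\begin{gathered}
Q(v):=\nu\|v\|_2^2+\int_\Omega\big(1-\varphi''(\bar y)\bar p\big)z_v^2>0\\
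\text{for all }v\ne0\text{ with }v=0\text{ on }\{|\bar p|<\mu\}\text{ and }v\bar p\le0\text{ on }B.
\end{gathered}
\end{equation}
The upper bound in the next theorem follows from the usual contradiction argument of sensitivity analysis.

\begin{theorem}[Two-sided estimate under the no-gap condition]\label{thm:ssc}
Let $\bar x\in\Sol_0$ satisfy \eqref{eq:ssc}. Let $\eps_k\searrow0$, $x_k\in\Sol_{\eps_k}$ and $x_k\to\bar x$ in $H$. Then $\|x_k-\bar x\|_X=O(\sqrt{\eps_k})$ and, for large $k$,
\[
\|x_k-\bar x\|_V\asymp\|r_{\eps_k}(\bar p)\|_{H^{-1}} .
\]
The right-hand side has the exact order $\sqrt{\eps_k}$ if $|B|>0$, and it is $o(\sqrt{\eps_k})$ if $|B|=0$.
\end{theorem}
\begin{proof}
Suppose that $(z,q)\in X$ solves
\begin{equation}\label{eq:hom}
(A+\varphi'(\bar y))z=v,\qquad (A+\varphi'(\bar y))q=(1-\varphi''(\bar y)\bar p)z,\qquad v=U_0'(\bar p;q),
\end{equation}
where $U_0'(\cdot\,;\cdot)$ is the pointwise directional derivative. Then $v=0$ on $\{|\bar p|<\mu\}$, $v\bar p\le0$ on $B$, and $qv=-\nu v^2$. Hence $Q(v)=\nu\|v\|_2^2+(q,v)=0$. By \eqref{eq:ssc}, we get $v=0$, and so $z=q=0$.

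Lemma~\ref{lem:comp} gives $t_k:=\|x_k-\bar x\|_X\to0$. Assume that $t_k/\sqrt{\eps_k}\to\infty$ along a subsequence. Along a further subsequence, $(x_k-\bar x)/t_k$ converges to some $(z,q)$, weakly in $X$ and uniformly. By \eqref{eq:boot}, we have $z\neq0$. By \eqref{eq:r} and dominated convergence, $(U_{\eps_k}(p_k)-U_0(\bar p))/t_k\to U_0'(\bar p;q)$ in $L^2(\Omega)$. Thus $(z,q)$ solves \eqref{eq:hom}, a contradiction. This proves $t_k=O(\sqrt{\eps_k})$.

If $|B|>0$, then \eqref{eq:r} and \eqref{eq:test} show that both sides of the claimed equivalence have the order $\sqrt{\eps_k}$. If $|B|=0$, then \eqref{eq:hom} is the equation $L(z,q)=0$. Hence $\bar x$ is regular and Lemma~\ref{lem:branch} applies. In this case, $r_\eps(\bar p)/\sqrt\eps\to0$ in $L^2(\Omega)$ by dominated convergence.
\end{proof}

\begin{remark}
For $\nu\ge1$, inequality \eqref{eq:energy} bounds $\|\bar y\|_2$ independently of $\nu$. The same then holds for $\|\bar p\|_\infty$, $\|\bar u\|_\infty$ and $\|\bar y\|_\infty$, so $Q(v)\ge(\nu-C)\|v\|_2^2$. Thus Theorem~\ref{thm:ssc} contains \cite[Corollary~1]{CKM}.
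\end{remark}

Some hypothesis is needed even for the order $\sqrt\eps$.

\begin{theorem}[Failure of the order $\sqrt\eps$]\label{thm:example}
Let $\Omega$ be the unit ball, $A=-\Delta$ and $\mu=1$. There are $\nu,\varphi,f,y_d$ satisfying Assumption~\ref{as:1} such that $\Sol_0$ consists of a single point $\bar x$, all smoothed solutions converge to $\bar x$, and
\[
\|y-\bar y\|_2\ge c\sqrt{\eps\log(1/\eps)}\qquad\text{for all small }\eps>0\text{ and all }(y,p)\in\Sol_\eps .
\]
\end{theorem}
\begin{proof}
\underline{Construction.} Let $\bar p(\omega)=2(1-|\omega|^2)$, $\Omega_1=\{\bar p>1\}$ and $G=(A+1)^{-1}$. For $\kappa>0$, put $m=\kappa\bar p-1$ and $Wv=G(m\,Gv)$. The Green function $G(\omega,\cdot)$ is positive for $\omega\in\Omega$, and $\omega\mapsto G(\omega,\cdot)$ is continuous from $\overline\Omega$ to $L^2(\Omega)$. Hence $W$ has the bounded, continuous and symmetric kernel
\[
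\kappa\big(\bar p\,G(\omega,\cdot),G(\omega',\cdot)\big)-\big(G(\omega,\cdot),G(\omega',\cdot)\big).
\]
Fix $\kappa$ so large that this kernel is positive on $\overline\Omega_1\times\overline\Omega_1$. Let $\nu>0$ be the maximum of $(Wv,v)$ over all $v$ with $\|v\|_2=1$ that vanish outside $\Omega_1$. Passing to the absolute value, we find a maximizer $v_0\ge0$. The function $w=Wv_0$ is continuous, positive on $\overline\Omega_1$, and equal to $\nu v_0$ on $\Omega_1$.

For $0<\lambda<1/\kappa$, define
\[
\varphi(s)=s+\psi(s),\qquad \psi(s)=\int_0^s\frac{\kappa\lambda\tau}{\lambda+|\tau|}\,d\tau,\qquad f=-U_0(\bar p),\qquad y_d=-(A+1)\bar p .
\]
Then $|\psi'(s)|\le\kappa\min\{\lambda,|s|\}$, $0\le\psi(s)\le s\psi'(s)$, and $\psi''(s)=\kappa\lambda^2/(\lambda+|s|)^2$ is Lipschitz. So Assumption~\ref{as:1} holds, and $\bar x=(0,\bar p)\in\Sol_0$. For $(y,p)\in\Sol_\eps$, the functions $q=p-\bar p$ and $v=U_\eps(p)-U_0(\bar p)$ satisfy
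\begin{equation}\label{eq:ex}
(A+1)y+\psi(y)=v,\qquad (A+1+\psi'(y))q=y-\psi'(y)\bar p .
\end{equation}

\underline{Uniqueness for $\eps=0$.} In this step, the constants do not depend on $\lambda$. Put $t=\|y\|_\infty$. Lemma~\ref{lem:lin} gives $t\le C\|v\|_2\le C\|q\|_\infty\le C\|y\|_2\le Ct$, so these norms are all comparable. Since $-\nu U_0$ is nondecreasing and $1$-Lipschitz, $\nu\|v\|_2^2+(q,v)\le0$. Computing $(q,v)$ from \eqref{eq:ex}, we get
\begin{equation}\label{eq:ex2}
\nu\|v\|_2^2+\int_\Omega\big(y^2-\bar p\,\psi'(y)y\big)\le\int_\Omega\big(\psi'(y)y-\psi(y)\big)q\le C\min\{\lambda,t\}\,t^2 .
\end{equation}
In particular, $t^2\le C\lambda t+C\lambda t^2$, so $t\le C\lambda$ for small $\lambda$. Now insert $\psi'(y)y=\kappa y^2-\kappa|y|^3/(\lambda+|y|)$ in \eqref{eq:ex2} and use $\|y-Gv\|_2\le Ct^2$. This gives
\[
\nu\|v\|_2^2-(Wv,v)+\frac c\lambda\int_\Omega\bar p\,|y|^3\le Ct^3 .
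\]
Outside $\Omega_1$, the function $v$ vanishes unless $1-\|q\|_\infty\le\bar p\le1$. As $|v|\le Ct$, we have $\|v\|_{L^1(\Omega\setminus\Omega_1)}\le Ct^2$. The kernel of $W$ is bounded, so the choice of $\nu$ implies $(Wv,v)\le\nu\|v\|_2^2+Ct^3$. Therefore $\int\bar p|y|^3\le C\lambda t^3$. Since $\bar p^{-1/2}$ is integrable, H\"older's inequality yields
\[
ct^2\le\|y\|_2^2\le t\|y\|_1\le Ct\Big(\int_\Omega\bar p\,|y|^3\Big)^{1/3}\le C\lambda^{1/3}t^2 .
\]
We fix $\lambda$ so small that this forces $t=0$. Then $\Sol_0=\{\bar x\}$.

\underline{The rate.} Let $x=(y,p)\in\Sol_\eps$, and now put $t=\|y\|_\infty+\|q\|_\infty$. By Lemma~\ref{lem:comp}, $x\to\bar x$ in $X$ as $\eps\to0$, uniformly over $\Sol_\eps$. In particular, $t\to0$. Since $\psi'(y)=\kappa y+O(t^2)$, \eqref{eq:ex} gives $\|q+Wv\|_2\le Ct^2$. Moreover,
\[
v=-\nu^{-1}\one_{\Omega_1}q+r_\eps(p)+e,
\]
where $|e|\le t/\nu$ and $e$ is supported in $\{|\bar p-1|\le t\}$. Thus $\|e\|_1\le Ct^2$, and
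\[
(q,v_0)=-(v,w)+O(t^2)=(q,v_0)-(r_\eps(p),w)+O(t^2).
\]
Choose $s_1\in(0,\frac14)$ such that $w\ge c$ on $\Omega_2=\{\bar p\ge1-2s_1\}$, and let $t\le s_1$. Outside $\Omega_2$, we have $|p|\le1-s_1$ and hence $r_\eps(p)=O(\eps)$. On $\Omega_2$, we have $p>0$ and hence $r_\eps(p)\le0$. Lemma~\ref{lem:low} applies to $p$ with uniform constants, so
\[
Ct^2\ge-(r_\eps(p),w)\ge c\,\ell_\eps-C\eps .
\]
Thus $t\ge c\sqrt{\ell_\eps}$, and the claim follows from \eqref{eq:boot}.
\end{proof}

\subsection{Convergence analysis for almost every desired state}
We now keep all data except $y_d$ fixed. We also fix an arbitrary dense linear subspace $\mathcal P$ of $L^4(\Omega)$, for instance the polynomials.

\begin{definition}
A property holds for \emph{almost every} $y_d$ if, for each $R>0$, there is a finite-dimensional space $E_R\subset\mathcal P$ such that the following is true. For every $y_0\in L^2(\Omega)$ and every finite-dimensional space $E$ with $E_R\subset E\subset L^2(\Omega)$, the property holds for Lebesgue-almost all $y_d\in y_0+E$ with $\|y_d\|_2\le R$.
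\end{definition}

For example, any given desired state acquires such a property with probability one after an arbitrarily small random polynomial perturbation of sufficiently high degree.

We first verify \eqref{L1} and \eqref{L2} along suitable families of functions. Fix a compact set $K\subset\Omega$ and a level $\lambda\in\R$, and write $\chi_s(p)=\one_{K\cap\{|p-\lambda|\le s\}}$. The map $\chi_s\colon D\to L^2(\Omega)$ is a pointwise limit of continuous maps, and $\chi_s(p)$ is right-continuous in $s$. The conclusions of the next lemma can therefore be tested with rational $s$, and they define Borel subsets of $D$. For $\theta=(\theta_0,\theta')\in\R\times\R^n$, put $\pi_\theta(\omega)=\theta_0+\theta'\cdot\omega$. Let $\eta_0=(2+2\sup_\Omega|\omega|)^{-1}$.

\begin{lemma}[Layers in transversal families]\label{lem:layers}\leavevmode
\begin{enumerate}
\item Let $p_t\in D$, $t\in\R$, depend continuously on $t$ and satisfy $p_t-p_{\tilde t}\ge t-\tilde t$ on $K$ for $t>\tilde t$. Then, for almost every $t$, we have $\|\chi_s(p_t)\|_1=O(s)$ as $s\searrow0$.
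\item Let $\theta\mapsto p_\theta$ be a Lipschitz map from $\R^{1+n}$ to $D$ with
\begin{equation}\label{eq:trans}
\|p_\theta-p_{\tilde\theta}-\pi_{\theta-\tilde\theta}\|_{\Lip(K)}\le\eta_0|\theta-\tilde\theta|\qquad\text{for all }\theta,\tilde\theta .
\end{equation}
Then, for almost every $\theta$, the functions $\chi_s(p_\theta)/(2s)$ converge in $H^{-1}(\Omega)$ as $s\searrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Point 1.} For $\omega\in K$, let $\tau(\omega)$ be the unique $t$ with $p_t(\omega)=\lambda$. The function $\tau$ is continuous, and $|p_t-\lambda|\le s$ implies $|\tau-t|\le s$. So the claim holds at each $t$ where the monotone function $t\mapsto|\{\omega\in K:\tau(\omega)\le t\}|$ has a finite derivative.

\underline{Point 2.} We use repeatedly that
\begin{equation}\label{eq:mono}
0\le g\le\tilde g\quad\text{implies}\quad\|g\|_{H^{-1}}\le\|\tilde g\|_{H^{-1}},
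\end{equation}
which follows from $(g,w)\le(\tilde g,|w|)$.

\emph{Step 1: an averaged energy estimate.} Let $\omega\ne\omega'$ be points of $K$ and $d=|\omega-\omega'|$. Complete $e_1=(\omega'-\omega)/d$ to an orthonormal basis of $\R^n$, and define
\[
\Lambda(\theta)=\Big(p_\theta(\omega),\ \frac{p_\theta(\omega')-p_\theta(\omega)}d,\ \theta'\cdot e_2,\dots,\theta'\cdot e_n\Big)\in\R^{1+n}.
\]
The linear map $\Lambda_0\theta=(\pi_\theta(\omega),\theta'\cdot e_1,\dots,\theta'\cdot e_n)$ satisfies $|\Lambda_0\theta|\ge2\eta_0|\theta|$, and $\Lambda-\Lambda_0$ is $\eta_0$-Lipschitz by \eqref{eq:trans}. Hence $\Lambda$ has an $\eta_0^{-1}$-Lipschitz inverse on its image. If $|\theta|\le\rho$ and $\chi_s(p_\theta)$ equals $1$ at both points, then $\Lambda(\theta)$ lies in a fixed box of volume $2s\cdot(4s/d)\cdot(2\rho)^{n-1}$. Consequently,
\[
\int_{|\theta|\le\rho}\chi_s(p_\theta)(\omega)\,\chi_s(p_\theta)(\omega')\,d\theta\le\frac{C_\rho s^2}{|\omega-\omega'|}.
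\]
Let $\Gamma>0$ be the fundamental solution of $1-\Delta$ in $\R^n$. Extension by zero gives $\|g\|_{H^{-1}(\Omega)}^2\le\iint\Gamma(\omega-\omega')g(\omega)g(\omega')\,d\omega\,d\omega'$. The function $\Gamma(\omega)/|\omega|$ is locally integrable for $n=2,3$. By Fubini's theorem,
\begin{equation}\label{eq:avg}
\int_{|\theta|\le\rho}\|\chi_s(p_\theta)\|_{H^{-1}}^2\,d\theta\le C_\rho s^2\qquad\text{for all }s,\rho>0 .
\end{equation}

\emph{Step 2: differentiation along lines.} For fixed $\theta'$, write $p_t=p_{(t,\theta')}$. By \eqref{eq:trans}, the difference quotients of $t\mapsto p_t(\omega)$ lie in $[\frac12,\frac32]$ for $\omega\in K$. Define $\tau$ as in Point 1, and let $\Phi(t)=\one_{K\cap\{\tau\le t\}}$. Then $0\le\Phi(t+h)-\Phi(t)\le\chi_{2h}(p_t)$ for $h>0$. By \eqref{eq:mono}, \eqref{eq:avg} and Fatou's lemma, almost every $\theta'$ satisfies
\[
\liminf_{h\searrow0}\int_{-j}^j\Big\|\frac{\Phi(t+h)-\Phi(t)}h\Big\|_{H^{-1}}^2dt<\infty\qquad\text{for all }j\in\mathbb N .
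\]
Fix such a $\theta'$. A weak limit of these difference quotients is the distributional derivative of $\Phi$, so $\Phi\in H^1_{\rm loc}(\R;H^{-1}(\Omega))$. Since $\Phi$ is right-continuous, it equals its locally absolutely continuous representative everywhere. Hence it is differentiable in $H^{-1}(\Omega)$ at almost every $t$. The Lipschitz map $t\mapsto p_t$ into the Hilbert space $D$ is also differentiable almost everywhere. By Fubini's theorem, it suffices to prove convergence at each $t$ where both derivatives exist.

\emph{Step 3: convergence.} Fix such a $t$, and put $\phi=\partial_tp_t\in C(\overline\Omega)$ and $\Phi_h=\Phi(t+h)-\Phi(t-h)$. On $K$, we have $\frac12\le\phi\le\frac32$ and
\[
\lambda-p_t(\omega)=(\tau(\omega)-t)\big(\phi(\omega)+o(1)\big),
\]
uniformly as $|\tau(\omega)-t|\to0$. Let $0<\eta<\frac14$. Choose finitely many $0\le\zeta_i\in C_c^\infty(\R^n)$ with $\sum_i\zeta_i=1$ on $K$, and numbers $\phi_i\in[\frac12,\frac32]$ with $|\phi/\phi_i-1|\le\eta/2$ on $K\cap\operatorname{supp}\zeta_i$. Then, for small $s$,
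\[
\sum_i\zeta_i\,\Phi_{(1-\eta)s/\phi_i}\ \le\ \chi_s(p_t)\ \le\ \sum_i\zeta_i\,\Phi_{(1+\eta)s/\phi_i}.
\]
After division by $2s$, the two bounds converge in $H^{-1}(\Omega)$ to $(1\mp\eta)\sigma_\eta$, where $\sigma_\eta=\sum_i\phi_i^{-1}\zeta_i\Phi'(t)$. Since $0\le\sum_i\phi_i^{-1}\zeta_i\Phi_h\le2\Phi_h$, \eqref{eq:mono} gives $\|\sigma_\eta\|_{H^{-1}}\le2\|\Phi'(t)\|_{H^{-1}}$. Subtracting the lower bound and using \eqref{eq:mono} again, we find
\[
\limsup_{s\searrow0}\Big\|\frac{\chi_s(p_t)}{2s}-(1-\eta)\sigma_\eta\Big\|_{H^{-1}}\le4\eta\,\|\Phi'(t)\|_{H^{-1}} .
\]
As $\eta$ is arbitrary, $\chi_s(p_t)/(2s)$ satisfies the Cauchy criterion.
\end{proof}

The adjoint states need not form a Lipschitz family with respect to $y_d$, because solutions can merge or disappear. We therefore apply the lemma to a different parametrization.

\begin{lemma}[Generic structure of the stationary points]\label{lem:generic}
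For almost every $y_d$, every $\bar x\in\Sol_0$ is regular, and $\bar p$ satisfies \eqref{L1} and $\|\bar p\|_\infty\ne\mu$. Under Assumption~\ref{as:2}, it also satisfies \eqref{L2}.
\end{lemma}
\begin{proof}
\underline{Reduction to one equation.} For $g\in L^2(\Omega)$, define
\[
p(g)=-A^{-1}g,\qquad y(g)=S\big(U_0(p(g))\big),\qquad \mathcal C(g)=y(g)-\varphi'(y(g))p(g),\qquad T=I+\mathcal C .
\]
Then $\Sol_0=\{(y(g),p(g)):T(g)=y_d\}$. The map $\mathcal C\colon L^2(\Omega)\to H^1_0(\Omega)$ is Lipschitz on bounded sets, by Lemmas~\ref{lem:lin} and \ref{lem:S} and the identity $\nabla(\varphi'(y)p)=\varphi''(y)p\nabla y+\varphi'(y)\nabla p$.

Suppose that $\{|p(g)|=\mu\}$ is a null set. By dominated convergence, $U_0\colon L^\infty\to L^2$ is then Fr\'echet differentiable at $p(g)$. Hence $T\colon L^2\to L^2$ is Fr\'echet differentiable at $g$, and
\begin{equation}\label{eq:Tprime}
T'(g)\dot g=(1-\varphi''(y)p)z-(A+\varphi'(y))q,\qquad q=-A^{-1}\dot g,\quad (A+\varphi'(y))z=U_0'(p)q .
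\end{equation}
In particular, $L$ is injective if $T'(g)$ is.

\underline{Choice of $E_R$.} Fix $R$. By Lemma~\ref{lem:comp}, there is $R_1$ such that $\|T(g)\|_2\le R$ implies $\|g\|_2<R_1$. By Lemma~\ref{lem:lin}, there is a compact set $K\subset\Omega$ such that $|p(g)|\le\mu/2$ outside $K$ whenever $\|g\|_2\le R_1$. The same lemma and the density of $\mathcal P$ provide $b_*\in\mathcal P$ and, under Assumption~\ref{as:2}, $b_0,\dots,b_n\in\mathcal P$ with
\begin{equation}\label{eq:dirs}
-A^{-1}b_*\ge2\ \text{ on }K,\qquad \Big\|-A^{-1}\sum_{i=0}^n\theta_ib_i-\pi_\theta\Big\|_{\Lip(K)}\le\frac{\eta_0}2|\theta| .
\end{equation}
Let $\widetilde{\mathcal C}$ be the composition of $\mathcal C$ with the projection onto the ball $\{\|g\|_2\le R_1\}$. It is globally Lipschitz from $L^2(\Omega)$ to $H^1_0(\Omega)$.

Let $\psi_i$ be the $L^2$-orthonormal Dirichlet eigenfunctions of $-\Delta$. As the embedding $H^1_0\subset L^4$ is compact, it is the norm limit of the operators $w\mapsto\sum_{i\le j}(w,\psi_i)\psi_i$. Given $\eta>0$, we can thus choose $j$, and $\tilde\psi_i\in\mathcal P$ close to $\psi_i$, such that with $\Pi w=\sum_{i\le j}(w,\psi_i)\tilde\psi_i$ the map $\mathcal R=(I-\Pi)\widetilde{\mathcal C}$ satisfies
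\[
\|\mathcal R(g)-\mathcal R(\tilde g)\|_4\le\eta\|g-\tilde g\|_2 .
\]
For small $\eta$, the map $\mathcal R$ is $\frac12$-Lipschitz on $L^2(\Omega)$. Then $\Psi=I+\mathcal R$ is a bijection of $L^2(\Omega)$ with a $2$-Lipschitz inverse. The number $\eta$ is fixed below, depending only on $K$ and the functions in \eqref{eq:dirs}. Let $E_R$ be spanned by these functions and the range of $\Pi$.

\underline{The exceptional set.} Let $y_0\in L^2(\Omega)$, and let $E\supset E_R$ be finite-dimensional. For $a\in E$, put $g_a=\Psi^{-1}(y_0+a)$ and $p_a=p(g_a)$. Since $g_a=y_0+a-\mathcal R(g_a)$,
\[
p_a-p_{\tilde a}+A^{-1}(a-\tilde a)=A^{-1}\big(\mathcal R(g_a)-\mathcal R(g_{\tilde a})\big),\qquad
\|\mathcal R(g_a)-\mathcal R(g_{\tilde a})\|_4\le2\eta\|a-\tilde a\|_2 .
\]
By Lemma~\ref{lem:lin} and \eqref{eq:dirs}, we can fix $\eta$ so small that, for every $a$, the families
\[
t\mapsto p_{a+tb_*}\qquad\text{and}\qquad\theta\mapsto p_{a+\sum_i\theta_ib_i}
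\]
satisfy the hypotheses of Points 1 and 2 of Lemma~\ref{lem:layers}, respectively. Along the first family, $\max_Kp$ and $\min_Kp$ increase strictly, so $\max_K|p|=\mu$ for at most two values of $t$.

Let $\mathcal E_1$ be the set of $a\in E$ for which $\max_K|p_a|=\mu$, or for which $p_a$ violates a conclusion of Lemma~\ref{lem:layers} at one of the levels $\pm\mu$. Point 2 is included only under Assumption~\ref{as:2}. Each of these conditions defines a Borel set which meets every family of the corresponding type in a null set of parameters. By Fubini's theorem, $\mathcal E_1$ is a null set.

The map $h\colon E\to E$, $h(a)=a+\Pi\widetilde{\mathcal C}(g_a)$, is Lipschitz. Let $\mathcal E_2$ be the set of points where $h$ is differentiable with $\det h'=0$. By the area formula \cite[Section~3.3]{EG}, $h(\mathcal E_1\cup\mathcal E_2)$ is a null set.

\underline{Conclusion.} Let $y_d=y_0+b$ with $b\in E\setminus h(\mathcal E_1\cup\mathcal E_2)$ and $\|y_d\|_2\le R$, and let $T(g)=y_d$. Then $\|g\|_2<R_1$, so $T=\Psi+\Pi\mathcal C$ near $g$. With $a=b-\Pi\mathcal C(g)\in E$, we obtain $g=g_a$ and $h(a)=b$. Hence $a\notin\mathcal E_1\cup\mathcal E_2$. The layers of $\bar p=p_a$ with $s<\mu/2$ lie in $K$, so $\bar p$ has the asserted properties. In particular, $|B|=0$.

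It follows that $T$, $\mathcal C$ and $\Psi$ are differentiable at $g$ as maps on $L^2(\Omega)$. Since $\|\Psi'(g)-I\|\le\frac12$ and $\Psi^{-1}$ is Lipschitz, $\Psi^{-1}$ is differentiable at $y_0+a$. Near $a$, we have $y_0+h=T\circ\Psi^{-1}(y_0+\cdot)$. Thus
\[
h'(a)=T'(g)\Psi'(g)^{-1}|_E
\]
exists, and it is injective because $a\notin\mathcal E_2$. If $T'(g)\dot g=0$, then $\dot a:=\Psi'(g)\dot g=-\Pi\mathcal C'(g)\dot g$ lies in $E$ and $h'(a)\dot a=0$. So $\dot a=0$ and $\dot g=0$. By \eqref{eq:Tprime}, the solution is regular.
\end{proof}

We can now prove the main result.

\begin{theorem}[Exact order for almost every desired state]\label{thm:main}
Let $\nu,\mu>0$ be arbitrary. For almost every $y_d$, the set $\Sol_0$ is finite and its elements are regular. For small $\eps>0$, the set $\Sol_\eps$ consists of exactly one point $x(\eps)=(y(\eps),p(\eps))$ for each $\bar x\in\Sol_0$, and $x(\eps)\to\bar x$ in $X$.

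If $\bar u=0$, then $\|x(\eps)-\bar x\|_X=O(\eps)$. If $\bar u\ne0$, then the following statements hold as $\eps\to0$, with $u(\eps)=U_\eps(p(\eps))$.
\begin{enumerate}
\item For $1<q<\infty$, we have
\begin{gather*}
\|y(\eps)-\bar y\|_2\asymp\|u(\eps)-\bar u\|_1\asymp\eps\log(1/\eps),\qquad \|u(\eps)-\bar u\|_q\asymp\eps^{(q+1)/(2q)},\\
\|p(\eps)-\bar p\|_{H^1}+\|p(\eps)-\bar p\|_\infty=O\big(\eps\log(1/\eps)\big).
\end{gather*}
\item The error $\|x(\eps)-\bar x\|_V$ is $O(\eps^{11/12})$ if $n=3$, and $O(\eps^\beta)$ for every $\beta<1$ if $n=2$.
\item Under Assumption~\ref{as:2}, the limits $\sigma^\pm$ in \eqref{L2} exist for $\bar p$, and
\[
\frac{x(\eps)-\bar x}{\eps\log(1/\eps)}\ \longrightarrow\ \xi:=\frac{\mu^2}{4\nu}\,L^{-1}\begin{bmatrix}\sigma^--\sigma^+\\0\end{bmatrix}\neq0\qquad\text{in }H^1_0(\Omega)^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $y_d$ as in Lemma~\ref{lem:generic}. The set $\Sol_0$ is compact by Lemma~\ref{lem:comp} and discrete by Lemma~\ref{lem:branch}, so it is finite. Choose disjoint balls around its points as in Lemma~\ref{lem:branch}. By Lemma~\ref{lem:comp}, they cover $\Sol_\eps$ for small $\eps$, and each contains exactly one of its points.

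If $\bar u=0$, then $\|\bar p\|_\infty<\mu$. Hence $\|r_\eps(\bar p)\|_\infty=O(\eps)$, and Lemma~\ref{lem:branch} gives the claim. Now let $\bar u\neq0$.

\underline{Point 1.} Lemmas~\ref{lem:up} and \ref{lem:branch} give $\|y(\eps)-\bar y\|_2=O(\ell_\eps)$, and Theorem~\ref{thm:lower} gives the matching lower bound. The estimate for the adjoint state follows from \eqref{eq:boot}. Since $U_\eps$ is $\nu^{-1}$-Lipschitz,
\[
\|u(\eps)-\bar u-r_\eps(\bar p)\|_\infty=O(\ell_\eps).
\]
The upper bounds for the control thus follow from Lemma~\ref{lem:up}. The lower bound in $L^1$ follows from $\|y(\eps)-\bar y\|_2\le C\|u(\eps)-\bar u\|_1$, which is Lemma~\ref{lem:lin} applied to the difference of the state equations. Finally, $|r_\eps(\bar p)|\ge c\sqrt\eps$ on $\{\mu<|\bar p|\le\mu+\delta\}$ by \eqref{eq:r}, and this set has measure at least $c\sqrt\eps$ by Lemma~\ref{lem:low}. This gives the lower bound in $L^q$.

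\underline{Point 2.} The space $L^q(\Omega)$ embeds into $H^{-1}(\Omega)$ for $q=6/5$ if $n=3$, and for all $q>1$ if $n=2$. Now apply Lemmas~\ref{lem:up} and \ref{lem:branch}.

\underline{Point 3.} The convergence follows from the last assertions of Lemmas~\ref{lem:up} and \ref{lem:branch}. The limit is nonzero by Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
By \eqref{eq:mult} and \eqref{eq:Mconv}, the Jacobians $\mathbb A+N_\eps(x(\eps))\colon V\to V'$ have uniformly bounded inverses for small $\eps$. The hypothesis of \cite[Theorem~4]{CKM} thus holds near $\eps=0$ on every branch, for every $\nu$ and almost every $y_d$. Theorem~\ref{thm:example} shows that the exceptional set cannot be omitted. Also, if $\bar p\in D$ and $|\{|\bar p|=\mu\}|>0$, then $y_d=T(-A\bar p)$ is exceptional by Theorem~\ref{thm:lower}. This agrees with the experiment in \cite[Section~3.3]{CKM}, where the order $\sqrt\eps$ is observed for an adjoint state with such a plateau.
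\end{remark}

\section{Newton's method and continuation}\label{sec:newton}
The method in \cite[Algorithm~1]{CKM} performs one Newton step for each value of the smoothing parameter. With full steps and no lower bound on that parameter, it reads
\begin{equation}\label{eq:newton}
x^{k+1}=x^k-\partial_xF(x^k,\eps_k)^{-1}F(x^k,\eps_k),\qquad \eps_k=\gamma^k\eps_0,\quad 0<\gamma<1 .
\end{equation}
Its iterates have the same leading error term as the exact branch.

\begin{corollary}[Convergence of the continuation method]
Let Assumption~\ref{as:2} hold, let $y_d$ be as in Theorem~\ref{thm:main}, and let $\bar x\in\Sol_0$ with $\bar u\ne0$. There are $\rho,\eps_*>0$, independent of $\gamma$, such that for $\|x^0-\bar x\|_X\le\rho$ and $0<\eps_0\le\eps_*$ the iteration \eqref{eq:newton} is well defined and
\[
(x^{k+1}-\bar x)/\ell_{\eps_k}\to\xi\quad\text{in }V .
\]
In particular, $\|x^k-\bar x\|_V\asymp k\gamma^k$ as $k\to\infty$.
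\end{corollary}
\begin{proof}
Put $e^k=x^k-\bar x$ and $L_k=\partial_xF(x^k,\eps_k)=\mathbb A+N_{\eps_k}(x^k)$. By \eqref{eq:mean},
\[
e^{k+1}=L_k^{-1}\big(N_{\eps_k}(x^k)-M_{\eps_k}(x^k,\bar x)\big)e^k+L_k^{-1}\mathbf r_{\eps_k}.
\]
By \eqref{eq:mult} and \eqref{eq:Mconv}, we can choose $\rho$ and $\eps_*$ such that $\|e^k\|_X\le\rho$ implies that $L_k$ is invertible and $\|e^{k+1}\|_X\le\frac12\|e^k\|_X+C\sqrt{\eps_k}\le\rho$. Hence the iteration is well defined, and $e^k\to0$ in $X$. The same two estimates with $Z=V$, together with Lemma~\ref{lem:up}, give
\[
\|e^{k+1}-\ell_{\eps_k}\xi\|_V\le o(1)\big(\|e^k\|_V+\ell_{\eps_k}\big).
\]
Since $\ell_{\eps_{k-1}}/\ell_{\eps_k}\to1/\gamma$, the sequence $\|e^{k+1}\|_V/\ell_{\eps_k}$ is bounded. The claim then follows from the last inequality.
\end{proof}

\section{Conclusion}\label{sec:concl}
At a stationary point with nonzero control, the smoothing error is always at least of order $\eps\log(1/\eps)$. For all weights and almost every desired state, this order is attained at all such points. It is attained in $L^2$ for bounded coefficients, and in $H^1$, with an explicit leading term, for locally H\"older continuous coefficients. For exceptional desired states, the error can have the order $\sqrt\eps$ or be larger still. We leave open whether the exponent $11/12$ can be improved for bounded coefficients in three dimensions.

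\end{document}
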